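\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ltest}{\overline{\mathcal{L}}^{test}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\title{Why Is There an Optimal Number of Data Points per Task?\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner with a limited supply of labels must choose between many small tasks and a few large ones. Cioba et al.\ studied this choice for one-step MAML on mixed linear regression, by expanding the average test loss and minimizing the expansion. Their derivation takes several pages of matrix averages. We give a short and complete proof, based on three observations: 1) The loss depends on meta-training through a single trace, whose leading term follows from one Gaussian identity; 2) An exact second-order identity and a comparison of volumes bound the remainder, in both fixed and growing dimension; 3) A change of variable makes the allocation problem convex, so its optimum is unique on an explicit range of learning rates. We also spell out a non-degeneracy condition that the original argument uses implicitly, and show that the stated error term is false without it.
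\end{abstract}

\section{Introduction}

Meta-learning uses a collection of related tasks to prepare a model for a task it has not yet seen. If the total number of labels is fixed, then enlarging each task reduces the number of tasks. Cioba et al.\ \cite{cioba} analysed this trade-off for MAML \cite{finn} on mixed linear regression. Their main result has two parts: a formula for the average test loss with non-homogeneous tasks (their Theorem 2), and the consequence that homogeneous tasks have a unique best size, independent of the budget (their Theorem 3).

The original proof relies on a table of ten Gaussian matrix moments, entrywise estimates for products of random matrices, and a block-matrix calculation. It expands a random inverse inside an expectation, without bounding the contribution of nearly singular samples. The optimum is then found by differentiating a rational function and examining the discriminant of a cubic. How much of this calculation is needed? Is there a simple reason for the uniqueness of the optimum? We reprove both parts, as follows.

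\begin{itemize}
\item We write the error of the meta-parameter as one trace. The four polynomials in the loss formula appear directly as expected traces of the inner-loop matrix, and one recursion gives all their coefficients (Theorem \ref{thm:loss}).
\item We bound the remainder by $O(p\,\xi^{-3})$, where $p$ is the dimension and $\xi$ is the order of the number and size of the tasks. This gives both the $O(\xi^{-3})$ stated in \cite{cioba} for fixed $p$ and the $O(\xi^{-2})$ used there for $p=\Theta(\xi)$.
\item We show that, in a suitable variable $u$, the leading term of the loss is a positive multiple of $1/u$ plus a convex quadratic. Uniqueness follows for $0<|\lambda^2\alpha|\le1/2$, in place of a sufficiently small learning rate $\alpha$ (Theorem \ref{thm:opt}).
\end{itemize}

No lemma of \cite{cioba} is used. Beyond elementary probability, the only result we quote is the standard tail bound for the singular values of one Gaussian matrix.

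\section{Related Work}

The closest work is \cite{cioba} and its precursor \cite{bernacchia}, which treats homogeneous tasks by the same method. The loss formula, the optimal constant and the reduction of the test loss to the error of the meta-parameter are due to these papers. The weighted least-squares form of the MAML solution also appears in \cite{gao,chen}. For a ridge inner loop without label noise, \cite{bai} expresses the leading constant as a ratio of expected traces, as we do here. However, the error bounds of \cite{gao,chen,bai} hold with high probability and do not control the average loss. The trade-off between tasks and labels is also studied in \cite{alshedivat}.

For ordinary least squares, Mourtada \cite{mourtada} bounds the expected risk by combining an expansion of the inverse with negative moments of the smallest eigenvalue, and we follow that plan. His eigenvalue bound extends a PAC-Bayesian argument of Oliveira \cite{oliveira}. It assumes independent, identically distributed rows, whereas our rows are dependent within each task. We therefore argue directly, by an integrated form of the familiar small-ball and covering method (see, e.g., \cite{rv}). Recursions for Wishart trace moments are also known \cite{pvs}; we derive the case we need.

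\section{Meta-learning}

We keep the setting of \cite{cioba}. There are $m$ independent training tasks. Task $i$ has a training set $(X_i^t,y_i^t)$ and a validation set $(X_i^v,y_i^v)$, each consisting of an $n_i\times p$ input matrix and $n_i$ labels. Starting from a meta-parameter $\omega\in\mathbb R^p$, the inner loop takes one gradient step on the square loss,
\begin{equation}\label{eq:inner}
\hat\theta_i(\omega)=\omega-\frac{\alpha_i}{n_i}X_i^{t\top}\left(X_i^t\omega-y_i^t\right).
\end{equation}
The outer loop returns the minimizer $\omega^\star$ of
\begin{equation}\label{eq:outer}
\mathcal L^{meta}(\omega)=\frac1m\sum_{i=1}^m\frac1{2n_i}\left|X_i^v\hat\theta_i(\omega)-y_i^v\right|^2 .
\end{equation}
At test time, $\omega^\star$ is adapted by Eq.(\ref{eq:inner}) to a new task, labelled by the subscript $r$, using $n_r$ points and learning rate $\alpha_r$. The average test loss $\Ltest$ is half the squared prediction error at a fresh point of that task, averaged over all tasks and data.

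\section{The data allocation problem}

The budget is the total number of training labels, $b=2\sum_in_i$. An allocation is uniform if all $n_i$ equal the same $n$, and the uniform allocation problem is to minimize $\Ltest$ subject to $2nm=b$. As in \cite{cioba}, we minimize the leading term of the loss and treat $n$ as a positive real number. Theorem 1 of \cite{cioba} motivates uniform allocations by quoting classical results on symmetric functions, and is not needed here.

\section{Solution of the uniform allocation}

\subsection{Mixed linear regression}

Task $i$ has a parameter $\theta_i\sim\mathcal N(\theta_0,\frac{\nu^2}pI)$. Its inputs are $\mathcal N(0,\lambda_i^2I)$ with $\lambda_i>0$, and its labels are $y=X\theta_i+z$ with noise $z\sim\mathcal N(0,\sigma_i^2I)$. All parameters, inputs and noises are independent, and the test task follows the same model.

We write $\tr=\frac1p\Tr$ for the normalized trace, and for each task we set
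\begin{equation}
a_i=\lambda_i^2\alpha_i,\qquad T_i=\frac{X_i^{t\top}X_i^t}{n_i\lambda_i^2},\qquad A_i=I-a_iT_i,\qquad h_i=(1-a_i)^2+a_i^2\frac{p+1}{n_i},
\end{equation}
\begin{equation}\label{eq:g}
g_{1i}=\E\tr(A_i^2T_i),\quad g_{2i}=\E[\tr A_i^2\,\tr T_i],\quad g_{3i}=\E\tr A_i^4,\quad g_{4i}=\E\big[(\tr A_i^2)^2\big].
\end{equation}
These are exactly the polynomials $g$ of \cite{cioba}; they are written out in Eqs.(\ref{eq:gpoly}) and (\ref{eq:mu}). Throughout, $\nu,\sigma_i,\lambda_i,\alpha_i$ stay bounded as $\xi\to\infty$, and orders of magnitude are uniform over the training tasks.

\begin{theorem}[Theorem 2 of \cite{cioba}]\label{thm:loss}
Let $m$ and $n_1,\dots,n_m$ be of order $\Theta(\xi)$, and let $p=O(\xi)$. Suppose that
\begin{equation}\label{eq:nondeg}
\bar h=\frac1m\sum_{i=1}^m\lambda_i^2h_i\quad\text{is bounded away from zero.}
\end{equation}
Then
\begin{equation}\label{eq:loss}
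\Ltest=\frac{\sigma_r^2}2\left(1+\frac{a_r^2p}{n_r}\right)+\frac{\lambda_r^2h_r}2\left[\nu^2+V+O\left(p\,\xi^{-3}\right)\right],
\end{equation}
where
\begin{equation}\label{eq:V}
V=\frac p{(m\bar h)^2}\sum_{i=1}^m\frac{\lambda_i^2}{n_i}\left\{\sigma_i^2\Big[h_i+\frac{a_i^2}{n_i}\big((n_i+1)g_{1i}+pg_{2i}\big)\Big]+\frac{\nu^2\lambda_i^2}p\big((n_i+1)g_{3i}+pg_{4i}\big)\right\}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:loss}.
\end{proof}

Condition (\ref{eq:nondeg}) is not stated in \cite{cioba}, but it is used there when $\sum_i\lambda_i^2h_i$ is treated as a quantity of order $m$. If the $\lambda_i$ are bounded below, it holds whenever $p=\Theta(\xi)$, and also whenever a positive fraction of the $a_i$ stay away from $1$. For homogeneous tasks with fixed hyperparameters and fixed $p$, it excludes only $\lambda^2\alpha=1$. Appendix \ref{app:deg} shows that the error term $O(\xi^{-3})$ can fail at that value, so the condition cannot be dropped.

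Now let all training tasks share fixed values of $\sigma,\lambda,\alpha$, with $a=\lambda^2\alpha$. We put $\sigma'=\sigma/\lambda$ and
\begin{equation}
\kappa=\frac a{1-a},\qquad
\begin{aligned}
\beta&=\sigma'^2(4\kappa+2\kappa^2)+\nu^2(4\kappa+7\kappa^2),\\
\gamma&=\sigma'^2(1+2\kappa)+\nu^2(1+\kappa)(1+3\kappa).
\end{aligned}
\end{equation}

\begin{theorem}[Theorem 3 of \cite{cioba}]\label{thm:opt}
Let $n,m,p$ be of order $\Theta(\xi)$, let $\nu>0$ and $0<|a|\le1/2$, and discard terms $O(\xi^{-2})$ in the square bracket of Eq.(\ref{eq:loss}). Then the uniform allocation problem has exactly one minimizer, $n^\star=Cp$. The constant $C$ is the same for every budget: it is the unique positive root of
\begin{equation}\label{eq:cubic}
\nu^2(x+\kappa^2)^3+\beta\kappa^2(x+\kappa^2)-2\gamma\kappa^4=0 .
\end{equation}
\end{theorem}

\begin{proof}
See Appendix \ref{app:opt}, where we also check that $C$ is the constant of \cite{cioba}.
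\end{proof}

The conditions $\nu>0$ and $a\ne0$ are implicit in \cite{cioba}, whose formula for $C$ divides by $\nu^2$ and has no positive value at $a=0$.

\section{Discussion}

Two choices shorten the proof. First, we keep the inner-loop matrix $A_i$ unexpanded, and treat task variability and training noise as one random vector. A single Gaussian identity then gives the leading term, and no block matrices are needed. Second, we describe an allocation by the fraction $u$ of $h$ that comes from the randomness of the training inputs. The loss is convex in $u$, which replaces the discriminant calculation. The only step with no counterpart in \cite{cioba} is Lemma \ref{lem:inv}, which justifies taking the expectation of the remainder. We have not considered the overparameterized case, which lies outside both theorems.

\begin{thebibliography}{99}\small
\bibitem{alshedivat} M. Al-Shedivat, L. Li, E. Xing and A. Talwalkar. On data efficiency of meta-learning. AISTATS, 2021. arXiv:2102.00127.
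\bibitem{bai} Y. Bai, M. Chen, P. Zhou, T. Zhao, J. D. Lee, S. Kakade, H. Wang and C. Xiong. How important is the train-validation split in meta-learning? ICML, 2021. arXiv:2010.05843.
\bibitem{bernacchia} A. Bernacchia. Meta-learning with negative learning rates. ICLR, 2021. arXiv:2102.00940.
\bibitem{chen} L. Chen and T. Chen. Is Bayesian model-agnostic meta learning better than model-agnostic meta learning, provably? AISTATS, 2022. arXiv:2203.03059.
\bibitem{cioba} A. Cioba, M. Bromberg, Q. Wang, R. Niyogi, G. Batzolis, J. Garcia, D. Shiu and A. Bernacchia. How to distribute data across tasks for meta-learning? AAAI, 2022. arXiv:2103.08463.
\bibitem{finn} C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
\bibitem{gao} K. Gao and O. Sener. Modeling and optimization trade-off in meta-learning. NeurIPS, 2020. arXiv:2010.12916.
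\bibitem{mourtada} J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022. arXiv:1912.10754.
\bibitem{oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 2016. arXiv:1312.2903.
\bibitem{pvs} J. Pielaszkiewicz, D. von Rosen and M. Singull. On $\E[\prod_{i=0}^k\Tr\{W^{m_i}\}]$, where $W\sim\mathcal W_p(I,n)$. \emph{Comm. Statist. Theory Methods} 46, 2017.
\bibitem{rv} M. Rudelson and R. Vershynin. The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218, 2008.
\bibitem{vershynin} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012. arXiv:1011.3027.
\end{thebibliography}

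\appendix

\section{Computation of the average test loss}\label{app:loss}

We prove Theorem \ref{thm:loss}. The task index is omitted when only one task is involved, and $\xi$ is large enough that $\sum_in_i>p$.

\subsection{Definition of the loss}

Substituting $y^t=X^t\theta+z^t$ in Eq.(\ref{eq:inner}) gives the error after adaptation,
\begin{equation}\label{eq:adapt}
\hat\theta(\omega)-\theta=A(\omega-\theta_0)-q,\qquad q=A(\theta-\theta_0)-\frac\alpha nX^{t\top}z^t .
\end{equation}
Given the inputs, $q$ has mean zero and covariance $M/p$, where
\begin{equation}\label{eq:M}
M=\nu^2A^2+\frac pn\lambda^2\alpha^2\sigma^2\,T .
\end{equation}
These two equations hold for the training tasks and for the test task.

\subsection{Probability distributions and averaging}

The matrix $S=X^{v\top}X^v/(n\lambda^2)$ is an independent copy of $T$, and both have mean $I$. For a standard Gaussian vector $x$ and a fixed symmetric matrix $B$, we have $\E[xx^\top Bxx^\top]=2B+(\Tr B)I$. Summing over pairs of rows,
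\begin{equation}\label{eq:wick}
\E[SBS]=\frac{(n+1)B+p(\tr B)I}n .
\end{equation}
The case $B=I$ gives $\E A^2=hI$.

Next we make the polynomials $g$ explicit. With $\mu_k=\E\tr T^k$ and $\mu_{k,l}=\E[\tr T^k\tr T^l]$, expanding $A=I-aT$ in Eq.(\ref{eq:g}) gives
\begin{equation}\label{eq:gpoly}
\begin{aligned}
g_1&=1-2a\mu_2+a^2\mu_3,& g_3&=1-4a+6a^2\mu_2-4a^3\mu_3+a^4\mu_4,\\
g_2&=1-2a\mu_{1,1}+a^2\mu_{2,1},\quad& g_4&=1-4a+2a^2\mu_2+4a^2\mu_{1,1}-4a^3\mu_{2,1}+a^4\mu_{2,2}.
\end{aligned}
\end{equation}
The following values, when multiplied out, are those listed in \cite{cioba}.

\begin{lemma}\label{lem:mu}
We have $\mu_1=1$ and
\begin{equation}\label{eq:mu}
\begin{gathered}
\mu_{l,1}=\Big(1+\frac{2l}{np}\Big)\mu_l,\qquad \mu_2=\frac{n+p+1}n,\qquad \mu_3=\frac{(n+p+2)\mu_2+p\mu_{1,1}}n,\\
\mu_4=\frac{(n+p+3)\mu_3+2p\mu_{2,1}}n,\qquad \mu_{2,2}=\mu_2\mu_{2,1}+\frac{4\mu_3}{np}.
\end{gathered}
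\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be a standard Gaussian $n\times p$ matrix, $W=X^\top X$ and $t_k=\Tr W^k$, so that $t_0=p$ and we may take $\tr T^k=t_k/(pn^k)$. The linear maps $Y\mapsto PYQ$ and $Y\mapsto PY^\top Q$ have traces $\Tr P\Tr Q$ and $\Tr(P^\top Q)$. By the product rule, the vector field $X\mapsto XW^k$ therefore has divergence $(n+k)t_k+\sum_{j=1}^kt_jt_{k-j}$. Also $\langle X,XW^k\rangle=t_{k+1}$ and $\langle\nabla t_l,XW^k\rangle=2l\,t_{k+l}$. Gaussian integration by parts, $\E\langle X,\Phi\rangle=\E\operatorname{div}\Phi$, applied to $\Phi=t_lXW^k$ gives
\[
\E[t_{k+1}t_l]=\E\Big[\Big((n+k)t_k+\sum_{j=1}^kt_jt_{k-j}\Big)t_l+2l\,t_{k+l}\Big].
\]
The five formulas are the cases $(k,l)=(0,l),(1,0),(2,0),(3,0),(1,2)$.
\end{proof}

Finally, we write $Y=O_*(\delta)$ if the operator norm of $Y$ satisfies $(\E\|Y\|^k)^{1/k}=O(\delta)$ as $\xi\to\infty$, for every fixed $k\ge1$. Such bounds add and multiply, by the inequalities of Minkowski and H\"older. The Gaussian singular value bound \cite[Corollary 5.35]{vershynin} states that, for $t\ge0$, all eigenvalues of $T^{1/2}$ lie within $(\sqrt p+t)/\sqrt n$ of $1$ with probability at least $1-2e^{-t^2/2}$. Integrating this tail,
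\begin{equation}\label{eq:conc}
T-I=O_*(\varepsilon),\qquad S-I=O_*(\varepsilon),\qquad\text{where }\varepsilon=\sqrt{p/\xi}=O(1).
\end{equation}

\subsection{Averaging over test data}

Let $e=\omega^\star-\theta_0$, which is independent of the test task. By Eq.(\ref{eq:adapt}), $2\Ltest=\sigma_r^2+\lambda_r^2\,\E|A_re-q_r|^2$. The cross term vanishes, $\E A_r^2=h_rI$, and $\E|q_r|^2=\E\tr M_r$. Hence
\begin{equation}\label{eq:test}
\Ltest=\frac{\sigma_r^2}2\left(1+\frac{a_r^2p}{n_r}\right)+\frac{\lambda_r^2h_r}2\left(\nu^2+\E|e|^2\right).
\end{equation}
It remains to prove that $\E|e|^2=V+O(p\,\xi^{-3})$.

\subsection{Averaging over training data}

By Eq.(\ref{eq:adapt}), the residual of task $i$ in Eq.(\ref{eq:outer}) at $\omega^\star$ is $X_i^v(A_ie-q_i)-z_i^v$. The normal equations are therefore
\[
\Big(\sum_iH_i\Big)e=\sum_if_i,\qquad H_i=\lambda_i^2A_iS_iA_i,\qquad f_i=A_i\Big(\lambda_i^2S_iq_i+\frac1{n_i}X_i^{v\top}z_i^v\Big).
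\]
The matrix $\sum_iH_i$ is almost surely invertible. Indeed each $A_i$ is, and given the $A_i$, the $\sum_in_i>p$ rows of the matrices $X_i^vA_i$ are independent non-degenerate Gaussian vectors.

Given all inputs, the $f_i$ are independent and centred, with covariances $G_i/p$, where
\[
G_i=\lambda_i^4A_iS_iM_iS_iA_i+\frac p{n_i}\sigma_i^2H_i .
\]
We obtain the exact formula
\begin{equation}\label{eq:exact}
\E|e|^2=\frac{\E\tr(H^{-2}G)}{m\bar h^2},\qquad H=\frac1{m\bar h}\sum_iH_i,\qquad G=\frac1m\sum_iG_i .
\end{equation}
Since $\E H_i=\lambda_i^2h_iI$, we have $\E H=I$.

\paragraph{The leading term.}
Eq.(\ref{eq:wick}), applied conditionally on $T_i$, gives
\[
\E\tr G_i=\frac{\lambda_i^4}{n_i}\,\E\Big[(n_i+1)\tr(A_i^2M_i)+p\tr A_i^2\,\tr M_i\Big]+\frac p{n_i}\sigma_i^2\lambda_i^2h_i .
\]
The first term of $M_i$ in Eq.(\ref{eq:M}) produces $g_{3i},g_{4i}$, and the second produces $g_{1i},g_{2i}$. Comparing with Eq.(\ref{eq:V}),
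\begin{equation}\label{eq:lead}
V=\frac{\E\tr G}{m\bar h^2}.
\end{equation}

\paragraph{The remainder.}
Both $H_i$ and $G_i$ are polynomials in $S_i,T_i$ with bounded degrees and coefficients. By Eq.(\ref{eq:conc}), each differs by $O_*(\varepsilon)$ from its value at $S_i=T_i=I$, and hence from its mean. In particular $H$ and $G$ are $O_*(1)$. We need the same for the inverse.

\begin{lemma}\label{lem:inv}
$H^{-1}=O_*(1)$.
\end{lemma}

\begin{proof}
The $\lambda_i$ and $h_i$ are bounded above, so by condition (\ref{eq:nondeg}) both are bounded below on a set $J$ of $\Theta(\xi)$ tasks. Passing to subsequences, we may assume that $p=o(\xi)$ or $p=\Theta(\xi)$. Let $s=1/4$ in the first case and let $s$ be a large constant in the second, so that $\ell=s|J|\ge p$ for large $\xi$.

\emph{One task, one direction.} We claim that $\E(w^\top H_iw)^{-s}=O(1)$ for $i\in J$ and $|w|=1$. By rotation invariance, take $w$ to be the first basis vector. Given the first column of $X^t$, the vector $Tw$ has first entry $Q/n$, with $Q\sim\chi_n^2$, and its other entries are independent $\mathcal N(0,Q/n^2)$. Thus
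\[
w^\top H_iw\overset d=\lambda^2\,\frac{Q'}n\left[\Big(1-\frac{aQ}n\Big)^2+\Big(\frac{aQ}n\Big)^2\frac RQ\right],
\]
where $Q,Q'\sim\chi^2_n$ and $R\sim\chi^2_{p-1}$ are independent. Every fixed moment of $\chi_d^2/d$, positive or negative, tends to $1$ as $d\to\infty$. If $p=\Theta(\xi)$, the claim follows because the bracket is at least its minimum over $a$, which is $(1+Q/R)^{-1}$. If $p=o(\xi)$, then $(1-a)^2=h-o(1)$ is bounded below, so the mode $a(1-2/n)$ of $aQ/n$ stays away from $1$. A unimodal density is at most $1/d$ at distance $d$ from its mode. Hence $aQ/n$ has bounded density on a fixed neighbourhood of $1$ (trivially so if $a=0$), and $\E|1-aQ/n|^{-1/2}=O(1)$. The claim follows again.

\emph{All tasks, one direction.} By the arithmetic--geometric mean inequality,
\[
w^\top Hw\ge\frac{|J|}{m\bar h}\prod_{i\in J}(w^\top H_iw)^{1/|J|}.
\]
The factors are independent, so $\E(w^\top Hw)^{-\ell}\le K^\ell$ for some constant $K$ and all $|w|\ge1$.

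\emph{All directions.} Let $\eta\le\Lambda$ be the extreme eigenvalues of $H$, and let $v$ be a unit eigenvector for $\eta$. The ball with centre $2v$ and radius $\delta=\sqrt{\eta/\Lambda}\le1$ lies in the shell $1\le|w|\le3$. On this ball, $|H^{1/2}w|\le2\sqrt\eta+\delta\sqrt\Lambda=3\sqrt\eta$. Normalize volume so that the unit ball has volume one. Since $\delta^p\ge\delta^\ell$,
\[
\int_{1\le|w|\le3}(w^\top Hw)^{-\ell}\,dw\ \ge\ \delta^p(9\eta)^{-\ell}\ \ge\ \big(9\sqrt{\eta\Lambda}\big)^{-\ell}.
\]
The left side has expectation at most $3^pK^\ell\le(3K)^\ell$, so the $L^\ell$ norm of $(\eta\Lambda)^{-1/2}$ is at most $27K$. As $\ell\to\infty$, this gives $(\eta\Lambda)^{-1}=O_*(1)$. Multiplying by $\Lambda=O_*(1)$ proves the lemma.
\end{proof}

Let $D=H-I$, and consider the Euclidean norm $|B|=(\tr B^\top B)^{1/2}\le\|B\|$ on matrices. For independent centred $B_i$, expanding the fourth power gives $\E|\sum_iB_i|^4\le3\big(\sum_i(\E|B_i|^4)^{1/2}\big)^2$. Therefore $|D|$ and $|G-\E G|$ have $L^4$ norms $O(\varepsilon/\sqrt m)$. Now use the identity
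\[
H^{-2}=I-2D+D^2\left(2H^{-1}+H^{-2}\right).
\]
Since $\E D=0$, we may replace $G$ by $G-\E G$ in the term linear in $D$. By H\"older's inequality and Lemma \ref{lem:inv},
\[
\left|\E\tr(H^{-2}G)-\E\tr G\right|\le2\,\E\big[|D|\,|G-\E G|\big]+\E\big[|D|^2\,\|2H^{-1}+H^{-2}\|\,\|G\|\big]=O\Big(\frac{\varepsilon^2}m\Big).
\]
Eqs.(\ref{eq:exact}) and (\ref{eq:lead}) now give $\E|e|^2-V=O(\varepsilon^2/m^2)=O(p\,\xi^{-3})$, which proves Theorem \ref{thm:loss}. \qed

\section{Optimal uniform allocation in mixed linear regression}\label{app:opt}

We prove Theorem \ref{thm:opt}. Condition (\ref{eq:nondeg}) holds because $h\ge(1-a)^2\ge1/4$. Put $x=n/p$ and $\rho=1/x$. Up to $O(\xi^{-1})$, Lemma \ref{lem:mu} gives
\[
\mu_{1,1}=1,\quad \mu_2=\mu_{2,1}=1+\rho,\quad \mu_{2,2}=(1+\rho)^2,\quad \mu_3=1+3\rho+\rho^2,\quad \mu_4=1+6\rho+6\rho^2+\rho^3 .
\]
To the same accuracy, we may therefore replace $h$ and the $g$'s by
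\begin{align*}
h=g_2&=(1-a)^2(1+\kappa^2\rho),& g_1&=h+(1-a)^2(\kappa^2\rho^2-2\kappa\rho),\\
g_4&=h^2,& g_3&=(1-a)^4\left[1+6\kappa^2\rho+(2\kappa^4-4\kappa^3)\rho^2+\kappa^4\rho^3\right].
\end{align*}
Since $b=2nm$ and $p/b=O(\xi^{-1})$, Eq.(\ref{eq:V}) becomes
\[
V=\frac{2p}bF+O(\xi^{-2}),\qquad F=\nu^2+\nu^2\frac{g_3}{\rho h^2}+\sigma'^2\,\frac{h+a^2(g_1+\rho h)}{h^2}.
\]
The factor $\lambda_r^2h_r$ in Eq.(\ref{eq:loss}) is positive and independent of $n$. So we must minimize $F$ over $x>0$, and $F$ does not involve the budget.

We change variable to
\[
u=\frac{a^2\rho}h=\frac{\kappa^2}{x+\kappa^2},
\]
which maps $x\in(0,\infty)$ bijectively onto $(0,1)$. Using $(1-a)^2/h=1-u$ and $\kappa^2\rho=u/(1-u)$, we find
\begin{align*}
\frac{g_3}{\rho h^2}&=\kappa^2\frac{(1-u)^3}u+6\kappa^2(1-u)^2+(2\kappa^2-4\kappa)u(1-u)+u^2,\\
\frac{h+a^2(g_1+\rho h)}{h^2}&=(1+2\kappa+2\kappa^2)(1-u)+u+u^2-2\kappa u(1-u).
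\end{align*}
Collecting powers of $u$,
\begin{equation}\label{eq:convex}
F=\text{constant}+\frac{\nu^2\kappa^2}u-\beta u+\gamma u^2 .
\end{equation}
For $0<|a|\le1/2$ we have $-1/3\le\kappa\le1$ and $\kappa\ne0$. Hence $\gamma\ge0$ and $F$ is strictly convex in $u$. Its slope tends to $-\infty$ as $u\to0$, and at $u=1$ it equals
\[
2\sigma'^2(1-\kappa^2)+2\nu^2(1+2\kappa-\kappa^2)>0 .
\]
Thus $F$ has exactly one stationary point in $(0,1)$, and that point is its global minimum. It solves $2\gamma u^3-\beta u^2=\nu^2\kappa^2$, which in terms of $x$ is Eq.(\ref{eq:cubic}). This proves Theorem \ref{thm:opt}. \qed

\medskip
To compare with \cite{cioba}, multiply Eq.(\ref{eq:cubic}) by $(1-a)^6$. The result is
\begin{multline*}
\nu^2(1-a)^6x^3+3\nu^2a^2(1-a)^4x^2+2a^3(1-a)^2\left[\nu^2(2+3a)+\sigma'^2(2-a)\right]x\\
+2a^4\left[\nu^2(2a^2-1)+\sigma'^2(2a-1)\right]=0,
\end{multline*}
the cubic whose positive root defines the constant there. Their approximation for small learning rates also follows. Setting $C+\kappa^2=|\kappa|^{4/3}\zeta$ turns Eq.(\ref{eq:cubic}) into $\zeta^3+O(|a|^{1/3})\,\zeta=2(1+\sigma'^2/\nu^2)+O(|a|)$, so
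\[
C=\left[2\left(1+\frac{\sigma'^2}{\nu^2}\right)\right]^{1/3}|a|^{4/3}+O\big(|a|^{5/3}\big).
\]

\section{The degenerate learning rate}\label{app:deg}

This example shows that condition (\ref{eq:nondeg}) cannot be omitted. It is not used in the proofs above. Take homogeneous tasks with $p=1$, $\lambda=\alpha=1$, $n=m=\xi$ and $\sigma^2>3\nu^2$. Then $h=2/n$, and we define
\[
Y_i=\frac{H_i}h=\frac n2(1-T_i)^2S_i,\qquad Z_i=\frac{G_i}{h^2}=\nu^2Y_i^2+\frac{\sigma^2}2Y_i(1+S_iT_i).
\]
By the central limit theorem and Eq.(\ref{eq:conc}), $(Y_i,Z_i)$ converges, with all joint moments, to $(Y,\nu^2Y^2+\sigma^2Y)$ where $Y\sim\chi_1^2$. The exact Eqs.(\ref{eq:exact}) and (\ref{eq:lead}) give
\[
m\left(\E|e|^2-V\right)=\E\left[Z_1\left((1+D)^{-2}-1\right)\right],\qquad D=\frac1m\sum_i(Y_i-1).
\]
For $D>-1$ we have $(1+D)^{-2}-1\ge-2D+3D^2-4D^3$, since the difference is $D^4(5+4D)/(1+D)^2$. Independence and the values $\E Y^2=3$, $\E Y^3=15$ give
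\[
m\,\E[Z_1D]\to12\nu^2+2\sigma^2,\qquad m\,\E[Z_1D^2]\to6\nu^2+2\sigma^2,\qquad m\,\E[Z_1D^3]\to0 .
\]
Therefore $\liminf\xi^2\left(\E|e|^2-V\right)\ge2\sigma^2-6\nu^2>0$. By Eq.(\ref{eq:test}), for a fixed test task the error in the loss formula is at least of order $\xi^{-2}$, and so it is not $O(\xi^{-3})$.

\end{document}
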